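# A short proof of Martínez's theorem on the order of Broyden-Gay-Schnabel's method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $n$ equations in $n$ unknowns whose Jacobian is Lipschitz continuous and is non-singular at a solution. Martínez proved that a sequence generated by Broyden's method with projected updates, if it converges to that solution and eventually restarts only once every $n$ steps, has R-order at least the positive root of $t^{2n}-t^{2n-1}-1=0$. We give a short, self-contained proof of this theorem and of the error estimates it contains. Each update multiplies the error of the approximate Jacobian by a projector, up to a small term, and the $n$ projectors of a full cycle have product zero.

**Key words:** Nonlinear systems, projected updates, oblique projectors, R-order.

**AMS:** 65H10

---

## 1. Introduction

Broyden's method ([2]) replaces the Jacobian in Newton's iteration by a matrix $B_k$ which receives a rank-one correction at each step. Gay and Schnabel ([6]) make this correction vanish on the increments taken since the last restart. They restart when a new increment is nearly dependent on those.

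In 1978, prompted by a conjecture of Gay ([5]), Martínez ([7], Theorem 3.1) estimated the order of this method, assuming that it eventually completes cycles of $n$ steps between restarts. He identifies the matrix at the end of a cycle with an interpolation matrix and converts the restart test into a determinant bound by a QR factorization. He then applies an extension of an interpolation theorem of [9], stated without proof. A separate deterioration lemma and an induction carry the estimate into the next cycle. Interpolation matrices and determinant bounds also underlie the later work [4] on superlinear convergence.

The proof below needs none of these steps. We iterate the recurrence for the error of $B_k$ over $2n-1$ steps. The old error is multiplied by a product which is exactly zero, and the terms that remain give the required bound.

The ingredients have precedents. The error recurrence is classical (see [3]). For Broyden's original update its projectors are orthogonal, and their products were studied by Moré and Trangenstein ([8]). Welzel and Hauser ([10], Section 5) iterate a recurrence of the same kind, and observe that the product vanishes when the steps are orthogonal. Our Proposition 3.1 is the operator form of the argument for finite termination on linear systems ([1], [6]). The passage from the matrix estimate to the R-order is standard ([7], [9]), and we write it out in full. The contribution of this note is to use the vanishing product of oblique projectors directly on the nonlinear problem.

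## 2. Preliminary results

We use the Euclidean norm and the matrix norm it induces. Let $A\subset R^n$ be open, and let $F:A\to R^n$ be of class $C^1$, with Jacobian $J$. We assume

$$\|J(x)-J(y)\|\le M\|x-y\|\quad\text{for all } x,y\in A, \tag{2.1}$$

$$x^*\in A,\qquad F(x^*)=0,\qquad J^*=J(x^*)\ \text{non-singular}. \tag{2.2}$$

Write $\Delta x_k=x^{k+1}-x^k$, $\Delta F_k=F(x^{k+1})-F(x^k)$ and $E_k=x^k-x^*$. The iteration is

$$x^{k+1}=x^k-B_k^{-1}F(x^k), \tag{2.3}$$

$$B_{k+1}=B_k+\frac{(\Delta F_k-B_k\Delta x_k)z_k^T}{z_k^T\Delta x_k}, \tag{2.4}$$

where, for a fixed $\sigma\in(0,1]$,

$$|z_k^T\Delta x_k|\ge\sigma\|z_k\|\,\|\Delta x_k\|>0. \tag{2.5}$$

As in [7], we suppose that for every $k\ge0$

$$x^k\in A,\qquad F(x^k)\ne0,\qquad B_k\ \text{is invertible}. \tag{2.6}$$

Let $C$ be a convex set with $x^*\in C\subset A$. Integrating $J-J^*$ along a segment and using (2.1), we get, for $x,y\in C$,

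$$\|F(y)-F(x)-J^*(y-x)\|\le\frac M2\big(\|x-x^*\|+\|y-x^*\|\big)\|y-x\|. \tag{2.7}$$

Finally, define

$$P_k=I-\frac{\Delta x_k z_k^T}{z_k^T\Delta x_k}.$$

Then $P_k\Delta x_k=0$, and $P_k$ fixes every vector orthogonal to $z_k$. By (2.5), $\|P_k\|\le1+1/\sigma$.

**Lemma 2.1.** Assume (2.1) - (2.6). If $l<k$, $x^l,\dots,x^k\in C$ and $P_lP_{l+1}\cdots P_{k-1}=0$, then

$$\|B_k-J^*\|\le\frac M\sigma\Big(1+\frac1\sigma\Big)^{k-l-1}\big(\|E_l\|+\dots+\|E_k\|\big).$$

*Proof.* Subtracting $J^*$ from (2.4) gives

$$B_{i+1}-J^*=(B_i-J^*)P_i+R_i,\qquad R_i=\frac{(\Delta F_i-J^*\Delta x_i)z_i^T}{z_i^T\Delta x_i}.$$

Therefore

$$B_k-J^*=(B_l-J^*)P_l\cdots P_{k-1}+\sum_{i=l}^{k-1}R_iP_{i+1}\cdots P_{k-1},$$

an empty product being $I$. The first term is zero. In the sum, each product of projectors has at most $k-l-1$ factors, and $\|R_i\|\le\frac{M}{2\sigma}(\|E_i\|+\|E_{i+1}\|)$ by (2.5) and (2.7). ∎

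## 3. Gay-Schnabel's updating

The method divides the indices into consecutive *cycles*. The index $0$ opens the first cycle, with $z_0=\Delta x_0$. For $k\ge1$, let $\hat z_k$ be the component of $\Delta x_k$ orthogonal to the preceding increments of the current cycle. If

$$\|\hat z_k\|\ge\sigma\|\Delta x_k\|, \tag{3.1}$$

then $k$ joins that cycle and $z_k=\hat z_k$. Otherwise the method restarts: $k$ opens a new cycle and $z_k=\Delta x_k$. In both cases $z_k^T\Delta x_k=\|z_k\|^2$, so (2.5) holds. (In [7] the test is written $|\hat z_k^T\Delta x_k|\ge\sigma\|\hat z_k\|\,\|\Delta x_k\|$, with a restart when $\hat z_k=0$. The two forms are equivalent.)

**Proposition 3.1.** With this choice of the $z_k$, if (3.1) holds for $k=j+1,\dots,j+n-1$, then

$$P_jP_{j+1}\cdots P_{j+n-1}=0.$$

*Proof.* The indices $j,\dots,j+n-1$ lie in one cycle, so $z_k^T\Delta x_i=0$ for $j\le i<k\le j+n-1$. The $n\times n$ matrix $(z_k^T\Delta x_i)$ is thus triangular with non-zero diagonal, and $\Delta x_j,\dots,\Delta x_{j+n-1}$ is a basis of $R^n$. The product annihilates each $\Delta x_i$ of this basis, because the factors to the right of $P_i$ fix it and $P_i$ sends it to zero. ∎

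Martínez's hypothesis is that there is a positive integer $p$ such that

$$\text{(3.1) holds for } k=j+1,\dots,j+n-1\ \text{ whenever } j=in+p,\ i=1,2,\dots \tag{3.2}$$

For $k\ge2n-1$ put

$$S_k=\|E_k\|+\|E_{k-1}\|+\dots+\|E_{k-2n+1}\|.$$

**Theorem 3.1** (Martínez). Assume (2.1) - (2.6), with Gay-Schnabel's choice of $z_k$, and (3.2).

a) If $A$ is convex, or if $x^k\to x^*$, there is $K>0$ such that $\|B_k-J(x^k)\|\le KS_k$ for all $k\ge2n-1$.

b) If $x^k\to x^*$, there is $K>0$ such that $\|E_{k+1}\|\le K\|E_k\|S_k$ for all $k\ge2n-1$.

c) If $x^k\to x^*$, its R-order is at least the positive root $t$ of $t^{2n}-t^{2n-1}-1=0$. More precisely, $\limsup\|E_k\|^{1/t^k}<1$.

(Convexity is not listed among the hypotheses of [7], but Lemma 2.1 of that paper uses it. We show in Section 4 that a) is false if both alternatives are omitted.)

*Proof.* By (2.6) no $E_k$ is zero, so finitely many indices can be absorbed into $K$. It suffices to prove a) and b) for large $k$. Take $C=A$ if $A$ is convex, and otherwise let $C\subset A$ be a ball centred at $x^*$. In either case $x^k\in C$ for large $k$.

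a) For large $k$, one of the $n$ integers $k-2n+1,\dots,k-n$ has the form $j=in+p$ with $i\ge1$. The product $P_{k-2n+1}\cdots P_{k-1}$ then contains $P_j\cdots P_{j+n-1}$, and is zero by Proposition 3.1. Lemma 2.1 gives

$$\|B_k-J^*\|\le K_0S_k,\qquad K_0=\frac M\sigma\Big(1+\frac1\sigma\Big)^{2n-2}. \tag{3.3}$$

Since $\|J(x^k)-J^*\|\le M\|E_k\|$, part a) follows.

b) By (3.3), $B_k\to J^*$, so the norms $\|B_k^{-1}\|$ have a bound $\beta$. By (2.3),

$$B_kE_{k+1}=(B_k-J^*)E_k-\big(F(x^k)-J^*E_k\big).$$

Using (2.7) with $x=x^*$, we obtain

$$\|E_{k+1}\|\le\beta\Big(\|B_k-J^*\|+\frac M2\|E_k\|\Big)\|E_k\|, \tag{3.4}$$

and (3.3) gives b).

c) Put $\varepsilon_k=2nK\|E_k\|$, with $K$ from b). Then

$$\varepsilon_{k+1}\le\varepsilon_k\max\{\varepsilon_k,\dots,\varepsilon_{k-2n+1}\}.$$

Choose $2n$ consecutive indices at which $\varepsilon_k<1$, and then $\theta\in(0,1)$ so close to $1$ that $\varepsilon_k\le\theta^{t^k}$ at these indices. Since $t>1$, the same bound holds at all later indices by induction:

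$$\varepsilon_{k+1}\le\theta^{\,t^k+t^{k-2n+1}}=\theta^{\,t^{k+1}}.$$

Hence $\limsup\|E_k\|^{1/t^k}\le\theta<1$. ∎

## 4. Final remarks

The proof uses only (2.5) and the vanishing of the products. It therefore applies to any choice of $z_k$ satisfying (2.5) for which $z_k^T\Delta x_i=0$ whenever $i<k$ belong to the same block of $n$ indices in (3.2).

Under the hypotheses of c), Lemma 2.1 also gives a better order. Put $k_i=in+p$, with $i$ large. By b), $\|E_k\|$ is eventually decreasing. For $k_i\le k<k_{i+1}$, Lemma 2.1 with $l=k_{i-1}$ and (3.4) yield

$$\|E_{k+1}\|\le L\|E_k\|\,\|E_{k_{i-1}}\|$$

with a constant $L$. Thus $a_i=L\|E_{k_i}\|$ satisfies $a_{i+1}\le a_ia_{i-1}^n$. The induction of c) gives $a_i\le\theta^{\tau^i}$ for some $\theta<1$, where $\tau>1$ and $\tau^2=\tau+n$. By monotonicity, the R-order of $x^k$ is at least

$$\tau^{1/n}=\Big(\frac{1+\sqrt{1+4n}}2\Big)^{1/n}.$$

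For $n\ge2$ this exceeds $t$, because

$$t^{2n}-t^n=(t-1)(t^n+\dots+t^{2n-1})<n(t-1)t^{2n-1}=n=\tau^2-\tau.$$

Lastly, a) can fail if $A$ is not convex and the iterates do not tend to $x^*$. Take $n=1$, so that (3.2) imposes nothing. Let $A$ be a union of disjoint open intervals, one about $x^*=2$ and one about each point $(-1/2)^k$, $k\ge0$. Let $F$ have slope $1$ on each interval, with $F(2)=0$ and $F((-1/2)^k)=(-1)^k$. From $x^0=1$ and $B_0=2/3$ the method produces $x^k=(-1/2)^k$ and $B_k=2^{k+1}/3$. Here $J\equiv1$ and $S_k$ is bounded, but $B_k$ is not.
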